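# Soft Edge Coloring of Simple Graphs with $k$ Channels within Additive Error $O(n\log^6 k/k)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider channel assignment in a wireless network with $k$ channels and $k$ cards at every node. The network is a simple graph on $n$ nodes. Its edges must be colored with $k$ colors so that few adjacent edges share a color. Kari's algorithm produces at most $2n$ more conflicts than the optimum, whatever the value of $k$. We ask whether this error can shrink as $k$ grows.

We give a randomized algorithm, running in expected polynomial time, whose error is $O(n\log^6k/k)$. No assumption on the degrees is needed. The error is measured against an efficiently computable lower bound given by odd sets of nodes. The optimum can exceed that bound by $\Omega(n/k)$, so its accuracy is determined up to the logarithmic factor.

The main step is a result on proper edge coloring. A simple graph with maximum degree at most $k$ and no $k$-overfull set can be properly $k$-edge-colored after deleting $O(n\log^6k/k)$ edges.

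## 1 Introduction

Two links of a wireless network disturb each other when they meet at a node and use the same channel. Each node would therefore like to spread its links evenly over the $k$ channels, but the nodes cannot always do so simultaneously. Take the complete graph on $k+1$ nodes with $k$ even. Every node would like to see each channel once. An odd number of nodes cannot be paired up, so each channel is used unevenly somewhere.

The *soft edge coloring* problem asks for an assignment with the fewest conflicts. Kari [18] gives an algorithm with additive error $2n$, and shows that the exponent of $n$ cannot be lowered unless P = NP. Neither bound involves $k$. This suggests a question: *do more channels allow a smaller additive error?*

The analysis in [18] compares a coloring with the ideal in which every node is perfectly balanced. Disjoint copies of the example above miss this ideal by almost $n$. A positive answer therefore needs a stronger lower bound, and an algorithm that nearly attains it.

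In Section 1.4 we derive such a bound, $LB_2$, from parity. Our main result (Theorem 17) is that for every simple graph and every $k\ge2$, we can find in expected polynomial time a $k$-coloring with at most
$$LB_2+O\!\left(\frac{n\log^6k}{k}\right)$$
conflicts. The implied constant is absolute. We have not optimized it, so the improvement over $2n$ is for large $k$.

In Section 2 we treat graphs of maximum degree at most $k$, where most of the work lies. In Section 3 we reduce arbitrary degrees to that case. In Section 4 we show that for every $k\ge3$ the optimum can exceed $LB_2$ by $n/(10k)$.

### 1.1 Edge coloring

Vizing's theorem [24] properly colors a simple graph of maximum degree $k$ with $k+1$ colors. Deciding whether $k$ colors suffice is NP-hard [16]. Dropping the smallest color class leaves fewer than $n/2$ edges uncolored.

A set $X$ of odd size is *$k$-overfull* if it spans more than $k(|X|-1)/2$ edges. Such a set forces some edges to stay uncolored. Corollary 14 shows that overfull sets account for all but $O(n\log^6k/k)$ of the edges that must stay uncolored.

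### 1.2 Related Work

**Relationship to maximum $k$-edge-colorable subgraphs.** Feige, Ofek and Wieder [9] use Vizing's theorem to approximate the largest $k$-edge-colorable subgraph. Kamiński and Kowalik [17] improve on it for $k\le7$. The Goldberg–Seymour theorem [6] gives nothing beyond Vizing's theorem for simple graphs. Chen, Folz and Shan [5] prove that a sufficiently large simple graph with no $\Delta$-overfull set is $\Delta$-edge-colorable when $\Delta$ exceeds roughly $n/4$. For arbitrary simple graphs without overfull sets, the best published bounds that we know leave a number of uncolored edges proportional to $n$, however large $k$ is.

**Other related work.** Hilton and de Werra [15] show that a simple graph can be perfectly balanced if no degree is divisible by $k$.

Our proof draws on several known ideas:

- Removing matchings and contracting tight odd cuts follows Seymour [23] and Plantholt [22].
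- Assadi [2] removes fair random matchings until the degree is logarithmic.
- Perković and Reed [21], and Ferber and Jain [10], finish a coloring inside a reserved bipartite graph, for dense and for pseudorandom graphs respectively.
- Our rounding combines the walk of Beck and Fiala [3] with the merging of matchings along broken alternating paths used for budgeted matchings [4, 13].
- Lemma 5 is the trace method of Ahlswede and Winter [1].
- The uncrossing in Lemmas 2, 4 and 15 is of the kind used in connectivity augmentation [11].

### 1.3 Problem Definition

The input is a simple graph $G=(V,E)$ with $n=|V|$, and an integer $k\ge2$. In the notation of [18], $C_v=C_G=k$ for every $v$. If $n_i(v)$ edges at $v$ have color $i$, the number of conflicts is
$$CF=\sum_{v\in V}\sum_{i=1}^k n_i(v)^2 .$$
Its minimum is $OPT$. For $k\ge n$ Vizing's algorithm is optimal, so we may assume $k<n$.

Auxiliary multigraphs have no loops. We write $\delta(X)$ for the set of edges leaving $X$, $d(X)=|\delta(X)|$, and $e(X)$ for the number of edges inside $X$. For a vector $x$ on the edges, $x(F)=\sum_{e\in F}x_e$.

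A submodular function can be minimized in polynomial time over the sets that meet a given set with prescribed parity, contain given elements and avoid others [12, 14]. All cut computations below are of this form.

### 1.4 Lower Bounds

Write $d(v)=km_v+\alpha_v$ with $0\le\alpha_v<k$. Balancing every vertex separately gives
$$LB_1=\sum_v\left(\alpha_v(m_v+1)^2+(k-\alpha_v)m_v^2\right).$$

**Definition 1.** A *half-edge coloring* colors the two ends of each edge separately. An edge is *split* if its ends have different colors. The coloring is *equitable* if each color occurs $m_v$ or $m_v+1$ times at each vertex $v$.

**Lemma 1.** *A coloring with $CF\le LB_1+2u$ yields an equitable half-edge coloring with at most $u$ split edges, and conversely. Both conversions take polynomial time.*

*Proof.* Define $CF$ for half-edge colorings by the same formula. While two counts at a vertex differ by at least 2, recolor one half-edge from the larger class to the smaller. Each step lowers $CF$ by at least 2 and splits at most one edge. This proves the first claim.

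Conversely, take a split edge $e$ with colors $i,i'$. Regard the halves of all other split edges as pendant edges. Consider the component containing $e$ in the graph formed by $e$ and all edges of colors $i,i'$. Recolor it alternately along an Euler tour, starting at a new vertex joined to its odd-degree vertices if there are any. The two counts now differ by at most 1 at every vertex, except possibly at one vertex where they differ by 2. So $e$ is no longer split and $CF$ has risen by at most 2. Repeat for all split edges. ∎

**Definition 2.** An *$r$-rooted graph* is a multigraph $\Gamma$ with a root $z$ in which every other vertex has degree divisible by $r$. A set $X\not\ni z$ is *odd* or *even* according to the parity of $\sum_{v\in X}d(v)/r$. A set containing $z$ has the parity of its complement. We call $\Gamma$ *sound* if $d(X)\ge r$ for every odd $X$.

Parity is additive over disjoint unions. Also $d(X)\equiv r\pmod 2$ for odd $X$, and $d(X)$ is even for even $X$. We use the standard relations
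$$d(X)+d(Y)\ge d(X\cap Y)+d(X\cup Y),\tag{1}$$
$$d(X)+d(Y)=d(X\setminus Y)+d(Y\setminus X)+2d(X\cap Y,\overline{X\cup Y}),\tag{2}$$
where $d(\cdot,\cdot)$ counts the edges between two sets.

In a sound graph, call an odd set $X\not\ni z$ *tight* if $d(X)=r$. Let $X,Y$ be tight. If $X\cap Y$ is odd, then $X\cup Y$ is tight by (1). Otherwise, by (2), both differences are tight and no edge joins $X\cap Y$ to $z$.

For a set $U$ of edges avoiding $z$, let $\Gamma^U$ be obtained by replacing each $uv\in U$ by the edges $uz$ and $vz$. Put
$$D(\Gamma)=\tfrac12\max_{\mathcal X}\sum_{X\in\mathcal X}(r-d(X)),$$
where $\mathcal X$ ranges over possibly empty families of disjoint odd sets avoiding $z$.

**Lemma 2.** *If $\Gamma^U$ is sound, then $|U|\ge D(\Gamma)$. Equality holds if $U$ is inclusion-minimal with this property.*

*Proof.* Replacing $uv$ raises $d(X)$ by 2 if $u,v\in X$, and leaves it unchanged otherwise. This gives the inequality.

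If $U$ is minimal, then by parity each edge of $U$ has both ends in a tight set of $\Gamma^U$. Choose a family of tight sets that covers $U$ in this sense and has the least total size. Two intersecting members could be replaced by their union or by their differences. In the second case no end of an edge of $U$ is lost, because these ends are adjacent to $z$. So the members are disjoint, and $\sum_X(r-d_\Gamma(X))=2|U|$. ∎

We now build a $k$-rooted graph $\Gamma(G)$. Add to $G$ a root $z$ and, for each vertex $v$, a *helper* $v'$. Join $v'$ to $v$ by $k-\alpha_v$ edges and to $z$ by $\alpha_v$ edges. Define
$$LB_2=LB_1+2D(\Gamma(G)).$$

Call a $k$-coloring of a $k$-rooted graph *exact* if each color occurs $d(v)/k$ times at each $v\ne z$. An equitable half-edge coloring of $G$ whose split edges lie in $U$ extends to an exact coloring of $\Gamma(G)^U$. Indeed, give the colors that occur $m_v$ times at $v$ to the edges $vv'$, and the other colors to the edges $v'z$. Conversely, an exact coloring of $\Gamma(G)^U$ restricts to such a half-edge coloring.

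**Lemma 3.** *$LB_2\le OPT$, and $LB_2$ can be computed in polynomial time.*

*Proof.* In an exact coloring every color leaves every odd set, so the rooted graph is sound. Lemmas 1 and 2 now give the inequality. The same observation shows that $\Gamma(G)^E$ is sound. A minimal $U\subseteq E$ can then be found greedily. ∎

## 2 Algorithm for Maximum Degree at Most $k$

In this section "odd" refers to cardinality.

**Definition 3.** A multigraph is *$r$-feasible* if its degrees are at most $r$ and $2e(X)\le r(|X|-1)$ for every odd $X$. An *$r$-graph* is an $r$-regular $r$-feasible multigraph. Equivalently, it is $r$-regular and $d(X)\ge r$ for every odd $X$.

By Edmonds' theorem [8], a multigraph is $r$-feasible exactly when some random matching contains each edge with probability $1/r$. Such a matching covers every vertex of degree $r$. Similarly, every fractional matching of a bipartite graph is the mean of a random matching. These distributions can be found in polynomial time [14].

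### 2.1 Outline of the Algorithm

Until Theorem 13, $G$ is a simple $k$-graph, and $k$ exceeds a large absolute constant. Set
$$h=\lceil5\log_2k\rceil,\qquad \sigma=6h^2+1,\qquad \ell=\lceil512\,\sigma\ln k\rceil,\qquad t=\lceil\log_2k\rceil .$$
Let $\ell_0=\ell$. For $1\le i\le t$ let $\ell_i=\lceil512\ln k\rceil$ and $f_i=16\ell_{i-1}$. Put $f=\sum_if_i=O(\log^3k)$ and $k'=k-f$.

The algorithm has three phases.

1. Reserve a bipartite subgraph $F$ made of $f$ nearly perfect matchings.
2. Remove $k'-\ell$ matchings from $G-F$, leaving a graph $L_0$ of maximum degree at most $\ell$. When an odd cut becomes small, split the graph along it and treat the two sides independently.
3. Mix the leftover with successive portions of $F$ and remove random matchings, until almost all of the leftover lies in $F$. Finish by König's theorem.

Phase 2 has almost $k$ steps, so it can afford very few uncolored edges per step. We arrange to pay mainly for the splits, at a polylogarithmic price each. We then show that the expected number of splits is $n/k$ times a polylogarithmic factor.

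### 2.2 Preliminaries

**Lemma 4.** *The following can be done in polynomial time.*

*(a) Any multigraph can be made $r$-feasible by deleting at most*
$$\sum_v(d(v)-r)^++\tfrac12\max_{\mathcal X}\sum_{X\in\mathcal X}\bigl(2e(X)-r(|X|-1)\bigr)$$
*edges, where $\mathcal X$ ranges over families of disjoint odd sets.*

*(b) An $r$-feasible multigraph of even order can be completed to an $r$-graph by adding edges.*

*Proof.* (a) Delete edges until all degrees are at most $r$. Join each $v$ to a new root by $r-d(v)$ edges. In the rooted graph $d(X)=r|X|-2e(X)$, so soundness means feasibility. Apply Lemma 2.

(b) Form the same rooted graph, and let $v$ be adjacent to the root. The tight sets containing $v$ include $\{v\}$ and are closed under union. Let $X$ be the largest. The remaining non-root vertices form an odd set $Y$. Since $d(Y)\ge d(X)$, some $u\in Y$ is also adjacent to the root. No tight set contains both $u$ and $v$, so adding $uv$ preserves feasibility. Repeat. ∎

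Edges added by part (b) are called *dummy* edges.

**Definition 4.** For a symmetric $n\times n$ matrix $B$, let $N_\theta(B)$ be the largest number of disjoint nonempty sets $X$ with $\mathbf 1_X^TB\mathbf 1_X\ge\theta|X|$.

This quantity is monotone in the entries of $B$, and
$$N_{\theta+\theta'}(B+B')\le N_\theta(B)+N_{\theta'}(B').$$
If all entries are at most $\beta$, then $N_\theta(B)\le\beta n/\theta$. We write $A(H)$ for the adjacency matrix of a graph, and $A(x)$ for that of an edge weighting.

**Lemma 5.** *Let $Y_1,Y_2,\dots$ be a finite martingale difference sequence of symmetric $n\times n$ matrices. Suppose that $\|Y_i\|\le c$ and $\|\mathbb E[Y_i^2\mid\text{past}]\|\le v_i$, for constants with $\sum v_i\le c$. Then for $0<\theta\le1$,*
$$\mathbb E\,N_\theta\Bigl(\sum_iY_i\Bigr)\le ne^{-\theta^2/(4c)}.$$

*Proof.* Let $\lambda=\theta/(2c)$ and $Z=\sum Y_i$. We have $e^{\lambda Y_i}\preceq I+\lambda Y_i+\lambda^2Y_i^2$. Applying the Golden–Thompson inequality $\operatorname{tr}e^{B+B'}\le\operatorname{tr}(e^Be^{B'})$ one step at a time gives $\mathbb E\operatorname{tr}e^{\lambda Z}\le ne^{\lambda^2c}$.

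Normalized indicators of disjoint sets are orthonormal. By Jensen's inequality, $\operatorname{tr}e^{\lambda Z}\ge N_\theta(Z)e^{\lambda\theta}$. ∎

**Lemma 6.** *Let $b\ge1$ and $J\ge j\ge512\,b\ln k$. Let $H_J\supseteq\dots\supseteq H_j$ be random graphs on $V$, where $H_i$ has maximum degree at most $i$. Suppose that $H_{i-1}$ arises as follows. We pass to a subgraph $H_i'\subseteq H_i$, draw $x\in[0,1]^{E(H_i')}$ with conditional means $1/i$ and with $x(\delta(v))\le b$ for all $v$, and keep some of the edges with $x_e=0$. Then*
$$\mathbb E\,N_{1/4}(A(H_j)/j)\le\mathbb E\,N_{1/8}(A(H_J)/J)+n/k .$$

*Proof.* Put $Y_i=(A(H_i')/i-A(x))/(i-1)$. These are martingale differences, and entrywise
$$\frac{A(H_{i-1})}{i-1}\le\frac{A(H_i')-A(x)}{i-1}\le\frac{A(H_i)}i+Y_i .$$
We have $\|Y_i\|\le2b/j$. The conditional mean of $A(x)^2$ is nonnegative with row sums at most $b$, so $\|\mathbb E[Y_i^2\mid\text{past}]\|\le b/(i-1)^2$. Apply Lemma 5 with $c=2b/j$ and $\theta=1/8$. ∎

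### 2.3 Description and Analysis

#### Phase 1: Reserving a bipartite graph

Let $W=A(G)/k$ and $\Lambda=I-W$, and let $\Lambda^+$ be the pseudoinverse of $\Lambda$. These matrices commute. For an edge $uv$ define
$$\rho_{uv}=(\mathbf 1_u-\mathbf 1_v)^TW\Lambda^+W(\mathbf 1_u-\mathbf 1_v)\ge0 .$$
Because $G$ is simple,
$$\rho(E)=k\operatorname{tr}(W^2\Lambda^+\Lambda)\le k\operatorname{tr}W^2=n.\tag{3}$$

**Lemma 7.** *We can draw a fractional matching $w$ of $G$ with bipartite support, such that $w_e\le4/k$ for all $e$ and $\mathbb E[n-2w(E)]\le45n/k$.*

*Proof.* Draw a perfect matching $M$ with edge probabilities $1/k$, and let $\bar v$ be the partner of $v$. Independently for each edge of $M$, give its ends opposite random signs. The sign vector $s$ is orthogonal to $\ker\Lambda$, and $\mathbb E\,ss^T=\Lambda$. Put $\phi=\Lambda^+Ws$. Then
$$\Lambda\phi=Ws,\qquad \mathbb E(\phi_u-\phi_v)^2=\rho_{uv}.$$

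Start with
$$w_{uv}=\frac1k\bigl(1-s_us_v+(s_u-s_v)(\phi_u-\phi_v)\bigr).$$
This vanishes when $s_u=s_v$, so the support is bipartite. In the sum at $u$, the terms $-s_u(Ws)_u$ and $s_u(\Lambda\phi)_u$ cancel. Hence
$$w(\delta(u))=1+\eta_u,\qquad \eta_u=\frac1k\sum_{v\sim u}s_v(\phi_v-\phi_u).$$

*The mean of $\eta_u$ given $M$.* Since $\Lambda^+g=g+W\Lambda^+g$ for $g\perp\ker\Lambda$,
$$\mathbb E[s_v(\phi_v-\phi_u)\mid M]=(\mathbf 1_v-\mathbf 1_u)^T(W+W\Lambda^+W)(\mathbf 1_v-\mathbf 1_{\bar v}).$$
By Cauchy–Schwarz, its absolute value is at most $2/k+(\rho_{uv}+\rho_{v\bar v})/2$. Therefore
$$\sum_u\bigl|\mathbb E[\eta_u\mid M]\bigr|\le 2n/k+\rho(E)/k+\rho(M).$$
By (3), the right side has mean at most $4n/k$.

*The variance of $\eta_u$ given $M$.* Let $\varepsilon_e$, $e\in M$, be the independent signs. A quadratic form $\sum c_{ee'}\varepsilon_e\varepsilon_{e'}$ has variance at most $2\sum c_{ee'}^2$. Group the terms of $\eta_u$ by the edge of $M$ containing $v$. Each group has at most two terms, so
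$$\operatorname{Var}(\eta_u\mid M)\le\frac4{k^2}\sum_{v\sim u}\mathbb E[(\phi_v-\phi_u)^2\mid M].$$
The sum over $u$ has mean at most $8n/k^2$. By Cauchy–Schwarz,
$$\mathbb E\sum_u|\eta_u|\le4n/k+\sqrt8\,n/k\le7n/k.$$

*Truncation.* Set $w_{uv}=0$ whenever $|\phi_u-\phi_v|>1$. This changes $w_{uv}$ by at most $4(\phi_u-\phi_v)^2/k$. Now $0\le w\le4/k$, and $\mathbb E\sum_u|w(\delta(u))-1|\le15n/k$. Finally, lower the weights at each vertex whose total exceeds 1, until that total is 1. This removes expected weight at most $15n/k$, and the bound follows. ∎

Given $w$, draw $f$ independent matchings with mean $w$, in groups of sizes $f_1,\dots,f_t$. Let $F$ be their union. Let $F_i$ consist of the edges that first appear in group $i$. Then $F$ is bipartite, and $F_i$ has maximum degree at most $f_i$.

Apply Lemma 5 with $c=2/f_i$ and $\theta=1/32$ to the matrices $(A(M')-A(w))/f_i$, where $M'$ runs over group $i$. Since $f_i\ge8192\ln k$, we get
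$$\mathbb E\,N_{1/16}(A(F_i)/f_i)\le \mathbb E\,N_{1/32}(A(w))+n/k\le129n/k.\tag{4}$$

**Lemma 8.** *$G-F$ can be made $k'$-feasible by deleting $O(f^2n/k)$ edges in expectation.*

*Proof.* The expected number of repeated edges among the matchings is at most $\binom f2\mathbb E\sum_ew_e^2\le f^2n/k$. So the total degree excess $\sum_v(f-d_F(v))=fn-2|F|$ has mean $O(f^2n/k)$.

For an odd set $X$,
$$2e_{G-F}(X)-k'(|X|-1)=\sum_{v\in X}(f-d_F(v))+k'-d_{G-F}(X).$$
If the left side is positive, then $|X|>k'$ because $G$ is simple. By Lemma 4(a), it remains to bound $\sum_X(k-d_{G-F}(X))$ over at most $2n/k$ disjoint odd sets with $d_{G-F}(X)<k$.

Fix such a set $X$. Since $d_G(X)\ge k$,
$$k-d_{G-F}(X)\le|F\cap\delta(X)|\cdot\frac k{d_G(X)}.$$
A vertex incident with more than $k/3$ edges of $\delta_G(X)$ is incident with at least $k/4$ edges of $\delta_{G-F}(X)$. So there are at most 8 such vertices, and they meet at most $8f$ edges of $F$.

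Every other edge $uv$ of the cut, with $u\in X$, satisfies $\mathbf 1_X^TW(\mathbf 1_u-\mathbf 1_v)\ge1/3$. By Cauchy–Schwarz,
$$\tfrac19\le\rho_{uv}\,\mathbf 1_X^T\Lambda\mathbf 1_X=\rho_{uv}\,d_G(X)/k .$$
Hence $k-d_{G-F}(X)\le8f+9\rho(F\cap\delta(X))$. The sum over the family is at most $16fn/k+18\rho(F)$. By (3), $\mathbb E\rho(F)\le4fn/k$. ∎

Make these deletions and complete the result to a $k'$-graph $G_0$ by Lemma 4(b). Let $\tau_0$ be the number of ends of dummy edges in $G_0$. All degrees of $G-F$ are at least $k'$, so $\tau_0$ is at most twice the number of deletions. Thus $\mathbb E\tau_0=O(f^2n/k)$.

#### Phase 2: Removing matchings

We identify a cut with its bipartition of the vertices. An odd cut is *nontrivial* if both sides have at least three vertices. Two cuts *cross* if all four intersections of their sides are nonempty.

For $x\in[0,1]^{E(H)}$ let $\operatorname{irr}(x)=\sum_v|x(\delta(v))-1|$. Let $\operatorname{err}(x)$ be $\operatorname{irr}(x)$ plus the number of fractional coordinates of $x$. The next lemma draws an almost perfect matching whose removal damages no odd cut by much. Apart from a small term, its error is charged to cuts along which we will split.

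**Lemma 9.** *Let $H$ be a $j$-graph on $p$ vertices, with $\ell<j\le k$. We can draw $x\in[0,1]^{E(H)}$ and a cross-free family $\mathcal L$ of nontrivial odd cuts such that, with $y=\mathbf 1-x$:*

*(a) $\mathbb Ex_e=1/j$ for every edge $e$;*

*(b) $y(\delta(X))\ge j-\sigma$ for every odd $X$, with equality for the cuts of $\mathcal L$;*

*(c) $\mathbb E\operatorname{err}(x)=O(\sigma\,\mathbb E|\mathcal L|+p/k^2)$.*

*Proof.* Let $q=2^h\ge k^5$. Draw $q$ independent perfect matchings with edge probabilities $1/j$. For each edge $e$, round $q/j$ up or down without bias to an integer $c_e$. Add $e$ to, or remove it from, some of the $q$ sets until it lies in exactly $c_e$ of them. This takes at most $\sqrt{q/j}+1\le2\sqrt{q/j}$ changes in expectation. So the average of $\operatorname{irr}$ over the $q$ indicator vectors has mean at most $2p\sqrt{j/q}\le2p/k^2$.

Give each vector weight $1/q$. We merge the vectors in pairs, in $h$ levels, and a merged vector receives the sum of the two weights. At all times $x$ denotes the weighted sum of the current vectors. Initially $x\le2/j$, so $y(\delta(X))\ge j-2$ for all odd $X$.

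*Binding cuts.* Call an odd cut *binding* if its $y$-weight is $j-\sigma$. Binding cuts will stay binding. We maintain a maximal cross-free family $\mathcal C$ of them, which only grows. Let $R$ be its final size.

On the edges with $y_e>0$, the incidence vectors of $\mathcal C$ span those of all binding cuts. To see this, take a counterexample $\delta(X)$ that crosses the fewest members of $\mathcal C$. It crosses some $\delta(Y)\in\mathcal C$, and after complementing $Y$ we may assume that $|X\cap Y|$ is odd. By submodularity, $\delta(X\cap Y)$ and $\delta(X\cup Y)$ are binding, and no edge of positive weight joins $X\setminus Y$ to $Y\setminus X$. Both new cuts cross fewer members of $\mathcal C$, so they lie in the span. Their incidence vectors have the same sum as those of $\delta(X)$ and $\delta(Y)$, a contradiction.

*One merge.* Let $\xi^1,\xi^2$ be the two vectors. Let $E_0$ be the set of edges that are fractional in either of them. By induction, $|E_0|\le2R$. Call an edge *red* if its values in $\xi^1,\xi^2$ are $1,0$, and *blue* if they are $0,1$.

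At each vertex, pair red edges with blue edges as far as possible. The pairs link the red and blue edges into open or closed alternating trails, which we call *segments*. Each edge of $E_0$ is a segment by itself.

Start from $\xi=(\xi^1+\xi^2)/2$. We change $\xi$ only by adding $+\gamma$ and $-\gamma$ alternately along segments, with one parameter $\gamma$ per segment. The values on a segment are then all fractional or all integral. In the first case the segment is *alive*, and $y>0$ on it. Repeat the following steps.

- If more than $|\mathcal C|$ segments are alive, choose a nonzero direction on them that preserves the weight of every cut of $\mathcal C$. It preserves all binding cuts. Move forward or backward as far as $\xi\in[0,1]^{E(H)}$ and the inequalities in (b) allow. Choose the two probabilities so that the mean change is zero. Either a segment stops being alive or $\mathcal C$ grows.
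- Otherwise, if an alive segment has at least two edges, break a longest one into two segments whose lengths differ by at most one. This dissolves at most two pairs.
- Otherwise stop. At most $R$ coordinates of $\xi$ are fractional.

Properties (a) and (b) follow, where $\mathcal L$ is the set of nontrivial cuts in the final $\mathcal C$. There are polynomially many moves. Each step length is found by linear programming with a minimum odd cut oracle [14]. Each move multiplies the common denominator by an integer of polynomial length.

*The number of breaks.* When a merge first breaks a segment with length in $(2^{i-1},2^i]$, at most $R$ segments are alive. No segment with length in this range is created later in that merge. The segments broken in this range are disjoint, so there are at most $\min\{R,|E(H)|/2^{i-1}\}$ of them. Summing over $i$, one merge makes at most $hR+p/k^4$ breaks.

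*The error.* Fix a vertex $v$. For $i=1,2$ let $a_i=\xi^i(\delta(v)\setminus E_0)$. Let $a$ be $\min(a_1,a_2)$ plus the final $\xi$-value of the red or blue edges that were initially unpaired at $v$. There are $|a_1-a_2|$ such edges. So $a$ lies between $a_1$ and $a_2$, and its conditional mean is $(a_1+a_2)/2$. By convexity, the conditional mean of $|a-1|$ is at most $(|a_1-1|+|a_2-1|)/2$.

An intact pair contributes exactly 1 to $\xi(\delta(v))$. So $\xi(\delta(v))$ differs from $a$ by at most the number of dissolved pairs and edges of $E_0$ at $v$. Summing over $v$ gives
$$\mathbb E\operatorname{irr}(\xi)\le\tfrac12\,\mathbb E[\operatorname{irr}(\xi^1)+\operatorname{irr}(\xi^2)]+(2h+8)\,\mathbb ER+2p/k^4 .$$
After $h$ levels,
$$\mathbb E\operatorname{irr}(x)\le3h^2\,\mathbb ER+3p/k^2 .$$

If a trivial cut $\delta(v)$ is binding, then $x(\delta(v))=\sigma$, which contributes $6h^2$ to $\operatorname{irr}(x)$. Hence $R\le|\mathcal L|+\operatorname{irr}(x)/(6h^2)$. It follows that $\mathbb E\operatorname{irr}(x)\le6h^2\,\mathbb E|\mathcal L|+6p/k^2$. At most $R$ coordinates of $x$ are fractional, so (c) holds. ∎

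To *split* a multigraph along a nontrivial odd cut, form two multigraphs by contracting one side in each. The two contracted vertices are *virtual*, and are *mates* of each other. Every edge of the cut has a copy in both multigraphs. Splitting along all cuts of a cross-free family gives *pieces* of even order at least 4. The pairs of mates link these pieces into a tree.

Phase 2 is the call Peel$(G_0,k')$ of the following procedure. It divides the edges of a $j$-graph into three classes: edges properly *colored* from $\{\ell+1,\dots,j\}$, *leftover* edges forming a graph of maximum degree at most $\ell$, and *lost* edges.

**Algorithm Peel$(H,j)$.** If $j=\ell$, declare all edges leftover. Otherwise let $r=j-1$.

STEP 1: Draw $x$, $y$ and $\mathcal L$ by Lemma 9. Extend $\mathcal L$ to a maximal cross-free family $\mathcal L^*$ of nontrivial odd cuts of $y$-weight at most $r$.

STEP 2: Give color $j$ to a maximal matching among the edges with $x_e=1$. The other edges with $x_e>0$ are lost.

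STEP 3: Split the graph of edges with $x_e=0$ along $\mathcal L^*$. Turn each piece into an $r$-graph by Lemma 4(a) and (b), and call Peel on it with parameter $r$. Edges deleted here are lost.

STEP 4: An edge with one copy inherits the status of that copy. An edge with several copies is colored if all its copies are colored, and is lost otherwise. Going outward from one piece of the tree, permute the colors of each piece so that the copies of every colored edge agree.

The permutations in Step 4 exist because the colored edges of a cut have distinct colors at each of the two mates.

Call the vertices of $G$ *original*. Let $S$ be the total number of cuts along which we split. For an original vertex $v$, let $\tau(v)$ count the dummy edges ever added at $v$, including those of $G_0$. Let $\tau=\sum_v\tau(v)$. In Lemmas 10 and 11, expectations are conditional on Phase 1.

**Lemma 10.** *Phase 2 loses $O(\ell\,\mathbb ES+n/k)$ edges in expectation. Moreover, $\mathbb E\tau\le\tau_0+O(\sigma\,\mathbb ES+n/k)$.*

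*Proof.* Consider one call. Carry the weights $y$ of all edges of $H$ through the contractions. For a piece $Q$ put $\epsilon_Q=\sum_{v\in V(Q)}|y(\delta(v))-r|$. Then
$$\sum_Q\epsilon_Q\le\operatorname{irr}(x)+2\sigma|\mathcal L^*|.$$

The degree excess of $Q$ is at most $\epsilon_Q$. For an odd set $X$ of $Q$,
$$2e_Q(X)-r(|X|-1)\le\sum_{v\in X}\bigl(y(\delta(v))-r\bigr)+r-y(\delta(X)).$$
If $\delta(X)$ is nontrivial, then $y(\delta(X))>r$ by the maximality of $\mathcal L^*$. If $X$ omits just one vertex, the right side is at most $\epsilon_Q$. For singletons the left side is zero. So Lemma 4(a) deletes at most $\frac32\epsilon_Q$ edges of $Q$.

Step 2 loses at most $\operatorname{err}(x)$ edges. Hence the number of edges lost in Steps 2 and 3, and the number of dummy ends added at vertices of $H$, are both $O(\operatorname{err}(x)+\sigma|\mathcal L^*|)$. Any further edge lost in Step 4 has a copy that was lost in a recursive call, or a leftover copy at a new virtual vertex. The second kind accounts for at most $2\ell|\mathcal L^*|$ edges.

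After $S'\ge1$ splits there are $S'+1$ pieces, with $n+2S'$ vertices in total. Each piece has at least 4 vertices, so this total is at most $2n$. There are at most $k$ values of $j$. Summing Lemma 9(c) over all calls proves both claims. ∎

**Lemma 11.** *$\mathbb ES=O(n/k+\tau_0/\ell)$.*

*Proof.* Run all calls with the same $j$ together. Let $H_j$ be the graph on $V$ formed by the non-dummy edges that join two original vertices of one piece at that stage. By Lemma 9(b), $x(\delta(v))\le\sigma$ for all $v$, so Lemma 6 applies with $b=\sigma$. Put $N=N_{1/4}(A(H_\ell)/\ell)$. Since $H_{k'}$ is simple, $\mathbb EN=O(n/k)$.

Suppose that $S\ge1$. The final pieces are $\ell$-regular and form a tree with $S$ edges. The *tree degree* of a piece is its number of virtual vertices. Let $\tau(Q)$ be the sum of $\tau(v)$ over the original vertices of $Q$. Call $Q$ *short* if it has exactly two original and two virtual vertices, and $\tau(Q)<\ell/10$.

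Let $P$ be the number of pieces of tree degree at most 2 that are not short. Consider one with $\tau(Q)<\ell/10$, and let $X$ be its set of original vertices. Either $Q$ has tree degree 1 and $|X|\ge3$, or it has tree degree 2 and $|X|\ge4$. In both cases
$$2e_{H_\ell}(X)\ge\ell|X|/2-\ell/10\ge\ell|X|/4.$$
Therefore
$$P\le N+10\tau/\ell.\tag{5}$$

We claim that every short piece has a neighbor that is not short. Let $Q$ be short, with original vertices $u,v$ and virtual vertices $a,b$. Consider the call in which a piece with this vertex set was first formed. At least one of its virtual vertices, say $b$, was created in that call.

In that call all four $y$-degrees were in $[j-\sigma,j]$. The total weights between the two pairs satisfy
$$2y(a,b)-2y(u,v)=y(\delta(a))+y(\delta(b))-y(\delta(u))-y(\delta(v))\le2\sigma .$$
Also $y(u,v)\le1+\tau(Q)$. So at most $1+\sigma+\tau(Q)$ edges at $b$ went to $a$, and the others went to $u$ or $v$.

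Let $b'$ be the mate of $b$. At any later time, the non-dummy edges at $b'$ are copies of these edges. Since $G$ is simple, at most $3+\sigma+\tau(Q)$ of them end at any one original vertex.

Suppose that the final piece $Q'$ containing $b'$ is short, with vertices $u',v',a',b'$. By regularity, the pairs $a'b'$ and $u'v'$ have equal multiplicity. Counting the edges at $b'$ gives
$$\ell\le1+2(3+\sigma+\tau(Q))+\tau(Q')<7+2\sigma+0.3\,\ell .$$
This is false, which proves the claim.

The tree has at most $P$ leaves. So the pieces of tree degree at least 3 have total tree degree at most $3P$. All pieces that are not short therefore have total tree degree at most $5P$. By the claim, there are at most $5P$ short pieces. Thus $2S\le15P$.

Combining this with (5) and Lemma 10 gives
$$\mathbb ES\le O(n/k+\tau_0/\ell)+O(\sigma/\ell)\,\mathbb ES .$$
For large $k$ the last coefficient is below $1/2$. ∎

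By Lemmas 8, 10 and 11, the first two phases leave $O((f^2+\ell)n/k)$ edges deleted or lost in expectation. Discard all dummy edges, and let $L_0$ be the remaining leftover graph.

#### Phase 3: Absorbing the leftover

For $i=1,\dots,t$, start with $H=L_{i-1}\cup F_i$. Its maximum degree is at most $J_i=17\ell_{i-1}$. For $j=J_i,J_i-1,\dots,\ell_i+1$, do the following.

1. Make $H$ $j$-feasible by Lemma 4(a).
2. Draw a matching with edge probabilities $1/j$, give it a new color, and remove it. The maximum degree is now at most $j-1$.

Let $L_i$ be the graph that remains. After round $t$, delete the edges of $L_t\cap L_0$. The rest of $L_t$ lies in the bipartite graph $F$. Color it with $\ell_t$ new colors by König's theorem.

**Lemma 12.** *Phase 3 uses $f+\ell$ colors and deletes $O(f^2n/k)$ edges in expectation.*

*Proof.* The number of colors is $\sum_i(f_i+\ell_{i-1}-\ell_i)+\ell_t=f+\ell$.

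The row sums of $A(L_{i-1})/J_i$ are less than $1/16$. So (4) gives
$$\mathbb E\,N_{1/8}(A(L_{i-1}\cup F_i)/J_i)\le129n/k.$$
By Lemma 6 with $b=1$, we have $\mathbb E\,N_{1/4}(A(H)/j)\le130n/k$ at the start of each step.

A $j$-overfull set of $H$ has $2e(X)\ge2j|X|/3$, and contributes at most $j/2$ to the bound of Lemma 4(a). So step $j$ deletes $O(jn/k)$ edges in expectation. The total over all rounds is $O(\sum_iJ_i^2\,n/k)=O(f^2n/k)$.

An edge survives round $i$ with conditional probability at most $\ell_i/J_i\le1/17$. Hence $\mathbb E|L_t\cap L_0|\le\ell n/k$. ∎

**Theorem 13.** *Let $k\ge2$ and let $G$ be a simple $k$-feasible graph on $n$ vertices. In expected polynomial time we can properly $k$-color all but $O(n\log^6k/k)$ of its edges.*

*Proof.* For bounded $k$ we may leave every edge uncolored, so let $k$ be large.

If $G$ is a $k$-graph, the three phases use $(k'-\ell)+(f+\ell)=k$ colors. They leave $O(n\log^6k/k)$ edges uncolored in expectation. Repeat until the number is at most twice this bound.

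Otherwise take $2k$ copies of $G$, indexed by $\{0,1\}\times\mathbb Z_k$. Join $(v,0,i)$ to $(v,1,i+a)$ for all $i$ and all $0\le a<k-d(v)$. The result is simple and $k$-regular.

Draw a matching of $G$ with edge probabilities $1/k$, and use it in every copy. For each uncovered vertex $v$, match the copies of $v$ by a uniformly random shift $a$. This gives a perfect matching with edge probabilities $1/k$, so the new graph is a $k$-graph. Color it, and keep the copy of $G$ with the fewest uncolored edges. ∎

**Corollary 14.** *Let $G$ be simple with maximum degree at most $k$, where $k\ge2$. The least number of edges whose deletion makes $G$ properly $k$-edge-colorable is at least*
$$\max_{\mathcal X}\sum_{X\in\mathcal X}\left(e(X)-k\,\frac{|X|-1}2\right),$$
*and exceeds this quantity by $O(n\log^6k/k)$. Here $\mathcal X$ ranges over families of disjoint odd sets.*

*Proof.* Each color has at most $(|X|-1)/2$ edges inside an odd set $X$. For the upper bound, apply Lemma 4(a) and then Theorem 13. ∎

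*Remark.* Every simple graph has a largest $\Delta$-edge-colorable subgraph whose omitted edges form a matching [20]. So if $\Delta\ge2$ and there is no $\Delta$-overfull set, some proper $(\Delta+1)$-edge-coloring uses its last color on only $O(n\log^6\Delta/\Delta)$ edges.

## 3 Soft Edge Coloring: General Case

### 3.1 Outline of the Algorithm

We now allow arbitrary degrees. By Lemma 1, it suffices to find an equitable half-edge coloring with few more than $D(\Gamma(G))$ split edges.

We detach each vertex into copies of degree at most $k$ without creating overfull sets, and apply Theorem 13. The number of copies grows with $|E|/k$. For this reason we first replace $G$ by a graph with $O(kn)$ edges, and transfer the coloring back at the end.

### 3.2 Description and Analysis

**Lemma 15.** *For a simple graph $G$, we can find in expected polynomial time an equitable half-edge coloring in which the number of split edges is at most*
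$$D(\Gamma(G))+O\bigl((n+|E|/k)\log^6k/k\bigr).$$

*Proof.* Choose a minimal $U\subseteq E$ such that $\Gamma=\Gamma(G)^U$ is sound. Then $|U|=D(\Gamma(G))$.

Let $v\ne z$ have degree at least $2k$. We show how to move $k$ of its edges to a new vertex $v_1$ while keeping $\Gamma$ sound. For a set $B$ of edges at $v$ and a set $Y\not\ni v$, let $b(Y)$ count the edges of $B$ that end in $Y$. Put $g(Y)=d(Y)-2b(Y)$. Call $B$ *good* if $g(Y)\ge0$ for all even $Y\not\ni v$. This can be tested in polynomial time.

Moving a good set of size $k$ preserves soundness. Indeed, up to complementation, an odd set that separates $v_1$ from $v$ has the form $Y\cup\{v_1\}$ with $Y$ even. Its cut has size $g(Y)+k$.

A good set $B$ with $|B|<k$ can always be enlarged. Call an even set $Y\not\ni v$ *critical* if $g(Y)=0$. The empty set is critical. If two critical sets $Y,Y'$ had an odd intersection, then (2) would give
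$$2b(Y\cup Y')+2b(Y\cap Y')=d(Y)+d(Y')\ge2k+2b(Y\cap Y').$$
This contradicts $|B|<k$. So the intersection is even, and the union is critical by (1).

Let $Y$ be the largest critical set. If all edges at $v$ outside $B$ ended in $Y$, then
$$d(Y)\ge b(Y)+2k-|B|>2b(Y),$$
a contradiction. So some such edge ends outside $Y$. Adding it keeps $B$ good, because $g$ takes even values on even sets.

The first time we treat $v$, we start with $B$ equal to its $k-\alpha_v$ edges to the helper $v'$. This set is good. If $Y$ is even and contains $v'$, then $Y\setminus\{v'\}$ is odd, and
$$d(Y)\ge k+(k-\alpha_v)-\alpha_v=2b(Y).$$
On later occasions we start with $B=\emptyset$.

In the end each $v$ has $m_v+1$ copies, and exactly one of them is adjacent to $v'$. Delete the root and the helpers. The remaining graph is simple and has at most $n+2|E|/k$ vertices. It is $k$-feasible because $\Gamma$ is sound. Apply Theorem 13 to it.

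Now color the halves of the uncolored edges and of the edges of $U$, so that the half-edges at each copy have distinct colors. One copy of $v$ carries $\alpha_v$ half-edges, and each of the others carries $k$. So the resulting half-edge coloring of $G$ is equitable. ∎

The next lemma uses three classical results.

- A $2k$-edge-connected graph has $k$ edge-disjoint spanning trees (Tutte and Nash-Williams).
- A sequence of positive integers with even sum, maximum $a$, minimum $b$ and length at least $(a+b+1)^2/(4b)$ is the degree sequence of a simple graph [26].
- The degree sequence of a simple graph with minimum degree at least $k\ge2$ has a simple $k$-edge-connected realization [7, 25].

The trees and the realization can be constructed in polynomial time.

**Lemma 16.** *In polynomial time we can construct a simple graph $G'$ on $V$ with at most $6kn$ edges and with $D(\Gamma(G'))\le D(\Gamma(G))$. Every equitable half-edge coloring of $G'$ can be converted in polynomial time into one of $G$ with no more split edges.*

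*Proof.* Repeatedly separate components along cuts with fewer than $4k$ edges. Call the final components with more than one vertex *clusters*. Fewer than $4kn$ edges lie outside the clusters. Each cluster $C$ induces a $4k$-edge-connected graph, so $|C|>4k$.

For $v\in C$ choose $t_v\in[k,3k)$ congruent to $d_{G[C]}(v)$ modulo $2k$. These numbers have even sum. Also $(3k+b)^2/(4b)\le4k$ for $k\le b\le3k$. So we can replace $G[C]$ by a simple $k$-edge-connected graph with degrees $t_v$. Doing this in every cluster gives $G'$.

The degrees of $G$ and $G'$ agree modulo $2k$. Hence $\Gamma(G)$ and $\Gamma(G')$ have the same helper edges and the same odd sets. A cut of $\Gamma(G')$ with fewer than $k$ edges divides no cluster, so it has the same size in $\Gamma(G)$. This proves the inequality for $D$.

*Transferring parities.* Take an equitable half-edge coloring of $G'$, and keep its colors on the edges outside the clusters. For a cluster $C$, let $K$ be the set of colors that occur on an odd number of half-edges of $G'[C]$. Then $|K|$ is even, and $G'[C]$ has at least $|K|/2$ split edges.

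Let $T_1,\dots,T_k$ be edge-disjoint spanning trees of $G[C]$. Split $|K|/2$ edges of $T_k$, using each color of $K$ once. For each $i<k$, consider the vertices of $C$ at which the number of half-edges of color $i$ inside $C$ now has a different parity than in $G'$. There is an even number of them. So we can correct them all by giving color $i$ to a subset of $T_i$.

Give color $k$ to the remaining edges of $G[C]$. Its parities are correct because the degree parities of $G[C]$ and $G'[C]$ agree.

Let $U$ be the set of split edges, whose number has not increased. Color the helper edges as for $G'$. In $\Gamma(G)^U$, each color $i$ now satisfies $n_i(v)\equiv d(v)/k\pmod2$ at each $v\ne z$.

*Restoring balance.* If this coloring is not exact, then two colors $i,i'$ have counts that differ by at least 4 at some non-root vertex. In the subgraph formed by these two colors, all non-root degrees are even. Hence the degree of the root is even too.

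Take an Euler tour of each component, and suppose it passes $a_v$ times through $v$. Recolor the tour with $i$ and $i'$. Change color at every passage through $v$ if $a_v\equiv n_i(v)\pmod2$, and at all but one passage otherwise. The total number of changes is congruent to $\sum_vn_i(v)$ over the component, which is even. So the recoloring is consistent.

All parities are preserved, and at each vertex the two counts are as close as those parities allow. Thus $\sum_{v\ne z}\sum_in_i(v)^2$ strictly decreases. After polynomially many repetitions the coloring is exact. It then restricts to the required half-edge coloring of $G$. ∎

**Theorem 17.** *For every simple graph on $n$ vertices and every $k\ge2$, we can find in expected polynomial time a $k$-coloring of the edges with*
$$LB_2\le OPT\le CF\le LB_2+O(n\log^6k/k).$$

*Proof.* Construct $G'$ by Lemma 16, apply Lemma 15 to it, and convert the result back. This gives an equitable half-edge coloring of $G$ with at most $D(\Gamma(G))+O(n\log^6k/k)$ split edges. Apply Lemmas 1 and 3. ∎

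Since $OPT\ge2|E|$, we obtain the following. The corresponding ratio in [18] is $1+|V|/|E|$.

**Corollary 18.** *On simple graphs with $C_v=C_G=k$, soft edge coloring has a randomized approximation algorithm with ratio*
$$1+O\!\left(\frac{\log^6k}{k}\cdot\frac{|V|}{|E|}\right).$$

## 4 Best Possible Accuracy of the Lower Bound

The power of $k$ in Theorems 13 and 17 cannot be improved. The examples come from Meredith's construction [19].

**Theorem 19.** *For every $k\ge3$ there are arbitrarily large simple $k$-graphs in which every proper partial $k$-coloring omits at least $n/(20k)$ edges, and $OPT\ge LB_2+n/(10k)$.*

*Proof.* Give each spoke of the Petersen graph multiplicity $k-2$. Every odd cut contains at least three Petersen edges, including a spoke. So the result is a $k$-graph. It is not properly $k$-edge-colorable, because each perfect matching uses zero or two of the five outer edges.

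Replace each vertex by a copy of $K_{k,k-1}$, and attach its $k$ edges to distinct vertices of the larger side. The new graph is simple and $k$-regular, with $20k-10$ vertices. A random perfect matching with edge probabilities $1/k$ extends, by uniform choices inside the copies, to one with the same probabilities. So the new graph is a $k$-graph.

Every perfect matching of the new graph uses exactly one edge leaving each copy. Hence it is not properly $k$-edge-colorable either.

For a $k$-graph $G$, the rooted graph $\Gamma(G)$ is sound: an odd set either separates a vertex from its helper, or corresponds to an odd set of $G$. So $LB_2=LB_1$. Now take disjoint copies of the graph just constructed. Each needs one uncolored edge, or two conflicts beyond $LB_1$. ∎

Theorem 19 concerns the accuracy of $LB_2$ and is not a hardness result. We do not determine whether the factor $\log^6k$ can be removed. We also do not treat $C_G>k$, where the optimum can be smaller than $LB_2$.
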